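# The Price of Monotonic Improvement: Raising a Lower Probability Bound of Performance Can Be as Slow as Exhaustive Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Absolute Policy Optimization (APO) seeks to raise a high-confidence lower bound on the return, $\mathcal J-k\mathcal V$, by trust region updates that never decrease it. We determine how many updates this requirement can cost, whatever surrogate or optimizer is used.

For every $k>0$, discount factor and KL radius, we construct MDPs with $N$ two-action states in which $\mathcal J-k\mathcal V$ has a single critical policy. From a suitable initial policy, every monotone trust region method nevertheless makes negligible progress for $2^{\Omega(N)}$ updates. The same holds for every average total variation radius below $1/2$. This threshold is sharp when the state distribution does not depend on the policy.

Tightening the bound can make matters worse. We exhibit one fixed MDP with $N$ two-action states in which every rational polynomial of the policy is, up to an increasing transformation, the exact lower probability bound at some high confidence level. In the worst case over confidence levels and initial policies, monotone improvement with steps of size $\tau$ then takes $(\Theta(1/\tau))^N$ updates, the size of a grid search. For $\mathcal J-k\mathcal V$ in a fixed MDP, $O(1/\tau)$ updates reach a critical policy, uniformly in $k$.

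## 1 Introduction

Trust region reinforcement learning rests on two requirements: each policy stays close to its predecessor, and each is at least as good. TRPO (Schulman et al., 2015) measures quality by the expected return. APO (Zhao et al., 2024) measures it by a level that the return exceeds with high probability. APO's main theorem states that this level never decreases, but gives no rate. Two improvements suggest themselves: a better surrogate might give fast convergence, and a tighter bound might replace the mean–variance one.

Earlier negative results leave both possibilities open. They fall into three groups.

- **Computational hardness** results concern global optimization or exact evaluation (Mannor & Tsitsiklis, 2011; Alipour-Vaezi et al., 2026). They do not count policy updates.
- **Landscape examples** show that risk criteria can be nonconvex or lack gradient domination (Tamar et al., 2012; Huang et al., 2021). They say nothing about problems without traps.
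- **Iteration lower bounds** in reinforcement learning usually concern a particular update rule (Li et al., 2021; Zhong & Ye, 2026).

We study **the length of the shortest sequence of policies that meets the two requirements**. A lower bound on this length applies to every method, even one with the true model and unlimited computation. Appendix A discusses related work and the ideas we borrow.

Our contributions are as follows.

- For APO's objective, the shortest sequence can have exponential length. This happens with no spurious critical point, and with steps that change almost half of the policy (Theorem 1).
- For the exact lower probability bound and for CVaR, one small MDP contains every rational polynomial landscape (Theorem 2). Monotone improvement can therefore be as slow as grid search (Theorem 3).
- Upper bounds show that these results are tight in the senses stated in Section 4, and that the expected return has no such obstruction.

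## 2 Problem Formulation

### 2.1 Notations

We consider finite MDPs with discount $\gamma\in(0,1)$, rewards $R(s,a,s')$, an initial distribution, and stationary randomized policies. The discounted return $R_\pi$ has mean $\mathcal J(\pi)$ and variance $\mathcal V(\pi)$. The discounted state distribution is $d^\pi$.

Each state has one or two actions. The $N$ states with two actions are *decision states*, so a policy is a point $\theta\in[0,1]^N$. A policy is *critical* for a smooth objective $\mathcal B$ if $\langle\nabla\mathcal B(\theta),\theta'-\theta\rangle\le0$ for all $\theta'\in[0,1]^N$.

We write $\bar{\mathcal D}_{KL}(\pi'\|\pi)$ and $\bar{\mathcal D}_{TV}(\pi'\|\pi)$ for the statewise KL divergence and total variation distance, averaged over $s\sim d^\pi$. Their maxima over states are $\mathcal D^{max}_{KL}$ and $\mathcal D^{max}_{TV}=\|\theta'-\theta\|_\infty$. APO's trust region is $\bar{\mathcal D}_{KL}\le\delta$.

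### 2.2 Lower Probability Bounds

A number $b$ is a *lower probability bound with confidence $p$* if $\Pr(R_\pi\ge b)\ge p$. APO uses

$$\mathcal B_k(\pi)=\mathcal J(\pi)-k\mathcal V(\pi).$$

By the one-sided Chebyshev inequality, its confidence is at least $p_k^\psi=1-1/(1+k^2\psi)$, where $\psi=\min_\pi\mathcal V(\pi)$.

The largest valid bound and its tail average are

$$\mathrm{VaR}_p(\pi)=\max\{b:\Pr(R_\pi\ge b)\ge p\},\qquad \mathrm{CVaR}_p(\pi)=\frac1{1-p}\int_p^1\mathrm{VaR}_{p'}(\pi)\,dp'.$$

Both are lower probability bounds with confidence $p$.

### 2.3 Problem

**Definition 1 (Monotone Run).** A *monotone run* for an objective $\mathcal B$ with trust region $\mathcal D\le r$ is a sequence $\pi_0,\pi_1,\dots$ such that $\mathcal B(\pi_{j+1})\ge\mathcal B(\pi_j)$ and $\mathcal D(\pi_{j+1}\|\pi_j)\le r$ for all $j$.

A spurious local maximum can stop every run, so we ask how long runs must be when there is none. Our lower bounds allow all tabular policies. They therefore also hold for any parameterized class containing $\pi_0$.

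## 3 Limits of Monotonic Improvement

### 3.1 Lower Bound for the APO Objective

**Theorem 1 (Exponentially Many Updates).** Fix $\gamma\in(0,1)$, $k>0$, $p<1$, $\delta>0$ and $\tau\in(0,1/2)$. There is $c>0$, depending only on $\tau$, such that the following holds for infinitely many $N$. There are an MDP with $N$ decision states, three other states and rewards of size $O(N^3)$, and a policy $\pi_0$ with all action probabilities at least $2^{-O(N)}$, such that:

1. The distribution $d^\pi$ is uniform for every $\pi$, and $p_k^\psi\ge p$.
2. $\mathcal B_k$ has exactly one critical policy $\pi^*$, and $\mathcal B_k(\pi^*)\ge\mathcal B_k(\pi_0)+1/2$. For every positive $\mathcal D_{KL}^{max}$ radius, monotone runs from $\pi_0$ come arbitrarily close to the optimal value.
3. Every monotone run for $\mathcal B_k$ from $\pi_0$ with $\bar{\mathcal D}_{KL}\le\delta$, or with $\bar{\mathcal D}_{TV}\le\tau$, satisfies
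$$\mathcal B_k(\pi_j)\le\mathcal B_k(\pi_0)+2^{-cN}\qquad\text{for all }j\le2^{cN}.$$

The proof is in Appendix B. The covariance of consecutive rewards lets $\mathcal B_k$ equal any quadratic polynomial, up to an additive constant. We choose a quadratic with a narrow ridge along an exponentially long curve. Distant parts of the curve differ in almost half of their coordinates, so no update can jump between them.

**Remark 1 (Scope).** Part 3 uses only $\mathcal B_k(\pi_j)\ge\mathcal B_k(\pi_0)$. It does not cover methods that let the bound fall appreciably below its initial value, as approximate implementations of APO may do. Without that restriction, the straight line to $\pi^*$ takes $\lceil1/\tau\rceil$ steps of total variation $\tau$.

### 3.2 Lower Bound for the Exact Objective

**Theorem 2 (Universality).** For every $\gamma\in(0,1)$ and $N\ge1$ there is an MDP $\mathcal U$ with $N$ decision states, $O\big(N+\frac{\log(N+1)}{1-\gamma}\big)$ states in total, and rewards in $\{0,\dots,N+5\}$, such that:

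1. All policies have the same mean $\mathcal J$ and the same variance $\mathcal V$.
2. For every $P\in\mathbb Q[\theta_1,\dots,\theta_N]$ and $p_0\in(0,1)$, there is a nonempty open interval $I\subset(p_0,1)$ such that, for every $p\in I$ and $\mathcal B\in\{\mathrm{VaR}_p,\mathrm{CVaR}_p\}$,
$$\mathcal B(\theta)\le\mathcal B(\theta')\iff P(\theta)\le P(\theta')\qquad\text{for all }\theta,\theta'\in[0,1]^N.$$

The MDP does not depend on $P$. It executes a random program and writes that program into the leading digits of the return. Choosing a confidence level selects one program. In particular, the number of local maxima in $\mathcal U$ is unbounded as $p$ varies, even for $N=1$.

**Theorem 3 (As Slow as Grid Search).** In $\mathcal U$, for every $\tau\in(0,1/64]$ and $p_0\in(0,1)$, there are $p\in(p_0,1)$ and $\pi_0$ such that, for $\mathcal B\in\{\mathrm{VaR}_p,\mathrm{CVaR}_p\}$:

1. $\mathcal B$ has exactly one local maximum $\pi^*$. It increases strictly along a continuous path from $\pi_0$ to $\pi^*$ inside $[1/4,3/4]^N$.
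2. Every monotone run from $\pi_0$ with $\mathcal D^{max}_{TV}\le\tau$ needs at least $(64\tau)^{-N}$ updates to come within $\mathcal D^{max}_{TV}$-distance $1/4$ of $\pi^*$.

For the trust region $\bar{\mathcal D}_{KL}\le\delta$, the corresponding bound is $\Omega_{N,\gamma}(\delta^{-N/2})$ as $\delta\to0$.

Both theorems are proved in Appendix C.

**Remark 2 (Role of Exactness).** The confidence level in Theorem 3 depends on the radius, and the differences in $\mathcal B$ between policies can be very small. The theorem concerns exact monotonicity, which is the form of APO's guarantee.

## 4 Matching Upper Bounds

The following propositions are proved in Appendix D. The first treats TRPO's objective, which is the case $k=0$.

**Proposition 1 (Expected Performance).** Suppose $\nu=\min_{s,a}d^{\pi_0}(s)\pi_0(a|s)>0$. For all $\delta,\eta>0$, some monotone run for $\mathcal J$ with $\mathcal D^{max}_{KL}\le\delta$ reduces the optimality gap to at most $\eta$ times its initial value in $\lceil\delta^{-1}\log(1+1/(\eta\nu))\rceil$ updates.

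In Theorem 1 we have $\nu\ge2^{-O(N)}$. For fixed $\delta$ and $\eta$, such initial policies therefore need only $O(N)$ updates when $k=0$. For every $k>0$ they can need $2^{\Omega(N)}$.

**Proposition 2 (Arbitrary Objectives).** Every finite monotone run has a subsequence with the same endpoints that is a monotone run for the same trust region and has:

1. at most $2\lceil1/\tau\rceil^N$ updates, if the trust region is $\mathcal D^{max}_{TV}\le\tau$ or $\bar{\mathcal D}_{TV}\le\tau$;
2. fewer than $4\tau/(2\tau-1)$ updates, if the trust region is $\bar{\mathcal D}_{TV}\le\tau$ with $\tau>1/2$ and $d^\pi$ does not depend on $\pi$.

By part 1, Theorem 3 is tight up to a factor $2^{O(N)}$, and the total variation bound in Theorem 1 is tight up to the constant $c$. By part 2, the threshold $1/2$ in Theorem 1 cannot be raised.

**Proposition 3 (APO Objective at Fixed Size).** For every $S$ there is $C_S$ with the following property. In every MDP with $S$ states, for all $\gamma$, $k\ge0$, $\pi_0$ and $\tau>0$, some monotone run for $\mathcal B_k$ with $\mathcal D^{max}_{TV}\le\tau$ reaches a critical policy in at most $\lceil C_S/\tau\rceil$ updates.

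Thus replacing $\mathcal B_k$ by the exact bound raises the worst-case exponent of $1/\tau$ from $1$ to $N$.

## 5 Conclusion and Future Work

No surrogate can give a monotone trust region method for $\mathcal J-k\mathcal V$ a polynomial bound on the number of updates from all initial policies, even when the critical policy is unique. Passing to the exact lower probability bound can force a search of the whole policy space.

These are worst-case results, and we have not optimized their constants. They leave open how the number of updates falls when a controlled decrease of the bound is allowed, and what happens when training starts from the uniform policy.

## Appendix A: Related Works

**Risk criteria in MDPs.** Sobel (1982) derived the equations for the return variance. Mannor & Tsitsiklis (2011) proved NP-hardness of mean–variance optimization. Alipour-Vaezi et al. (2026) proved PP-hardness of exact quantile evaluation. Our bounds need no complexity assumption. For the expected return, Müller & Montúfar (2022) obtain monotone paths by interpolating occupancy measures, and Proposition 1 discretizes their path.

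**Long monotone paths.** Exponentially long ascents are classical in discrete local search (Schäffer & Yannakakis, 1991). Disser & Mosis (2025) and Bach et al. (2025) prove exponential bounds for the active-set method under all pivot rules. Jarre (2013) shows that descent paths for Nesterov's Chebyshev–Rosenbrock function need exponentially many segments. Our polynomial for Theorem 3 is modeled on that function. Theorem 1 must also withstand arbitrary jumps of almost half the $\ell_1$-diameter of the cube, with monotonicity checked only at their endpoints.

**Borrowed tools.** The quadratic gate in Section B.2 is due to Fearnley et al. (2024). Tent map iterates have been used as analog codes (Chen & Wornell, 1998) and in depth separations (Telgarsky, 2016). Protecting a path with an error-correcting code is familiar from Rubinstein (2016) and Hirahara & Ohsaka (2024). Feeding a random word to a probabilistic automaton is a standard device in verification (e.g., Fijalkow et al., 2016). Proposition 2(2) is Plotkin's averaging argument. Proposition 3 applies the method of Kurdyka (1998) and D'Acunto & Kurdyka (2006) for bounding gradient trajectories.

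## Appendix B: The APO Objective

### B.1 Quadratic Representation

Let $\|P\|_1$ be the sum of the absolute values of the coefficients of $P$.

**Lemma 1.** Fix $\gamma$, $k>0$ and $p<1$. For every polynomial $P(\theta)$ of degree at most two, there is an MDP with $N$ decision states and three other states in which $\mathcal B_k-P$ is constant. In this MDP, $d^\pi$ is uniform, $p_k^\psi\ge p$, and rewards have size $O(N^2(1+\|P\|_1))$.

*Proof.* The states are $0,1,\dots,N,\bot,\top$. Put $S=N+3$. Successive states, including the first, are independent and uniform regardless of the actions.

States $1,\dots,N$ have actions $a=\pm1$, with mean $x_i=2\theta_i-1$. State $0$ has the single action $a=1$, and $x_0=1$. For $0\le i,j\le N$ set

$$R(i,a,j)=a\,c_{ij},\qquad R(i,a,\bot)=a\Big(S-\sum_{j=0}^Nc_{ij}\Big).$$

The transition $\bot\to\bot$ pays $\Lambda$, and $\bot\to\top$ pays $-\Lambda$. All other rewards are zero.

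The expected immediate reward is $x_i$ at state $i$ and zero at $\bot$ and $\top$. Hence the rewards $r_0,r_1,\dots$ satisfy

$$\mathbb E r_t=\bar r:=\frac1S\sum_{i=0}^Nx_i,\qquad \mathbb E[r_tr_{t+1}]=C:=\frac1{S^2}\sum_{i,j=0}^Nc_{ij}x_ix_j.$$

The second moment $\sigma=\mathbb Er_t^2$ does not depend on the policy, because $a^2=1$. Rewards at least two steps apart are independent. Therefore

$$\mathcal J=\frac{\bar r}{1-\gamma},\qquad \mathcal V=\frac{\sigma-(1+2\gamma)\bar r^2+2\gamma C}{1-\gamma^2}.$$

Since $x_0=1$, we can make $C$ any polynomial of degree at most two. Choose

$$2\gamma C=(1+2\gamma)\bar r^2+\frac{1-\gamma^2}{k}\Big(\frac{\bar r}{1-\gamma}-P\Big).$$

Then $\mathcal B_k=P-k\sigma/(1-\gamma^2)$ and $\sum|c_{ij}|=O(S^2(1+\|P\|_1))$.

The parameter $\Lambda$ affects only $\sigma$, to which it adds $2\Lambda^2/S^2$. The variance is nonnegative at $\Lambda=0$, so $\psi\ge2\Lambda^2/S^2$. Some $\Lambda=O(S)$ therefore gives $p_k^\psi\ge p$. ∎

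### B.2 The Quadratic

Write $[\ell]=\min\{1,\max\{0,\ell\}\}$ and $\operatorname{tri}(x)=\operatorname{dist}(x,2\mathbb Z)$. For integers $m$ we have $\operatorname{tri}(m\operatorname{tri}(x))=\operatorname{tri}(mx)$.

Choose integers $M\ge15$ and $K\ge1$ such that

$$(1/2-7/M)K>\tau(K+16),\tag{1}$$

and put $L=24M^4$. These are constants. The integer $n$ is taken sufficiently large throughout.

**Gates.** A gate has an input $\ell$, which is an affine function of earlier variables with $|\ell|\le5M$. It has an output $y\in[0,1]$ and auxiliary variables $z^\pm\in[0,5M]$. The auxiliary variables are divided by $5M$ when used as policy coordinates. The gate's penalty is

$$q=(y-\ell)^2+(z^-+\ell)^2+(z^+-\ell+1)^2-\ell^2-(\ell-1)^2.$$

Minimizing each square separately, and differentiating, gives two facts.

- **(G1)** For fixed $\ell$, the unique minimizer is $y=[\ell]$, $z^-=\max\{0,-\ell\}$, $z^+=\max\{0,\ell-1\}$. The minimum is $0$, and $q\ge(y-[\ell])^2$ everywhere.
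- **(G2)** We have $\partial q/\partial\ell=-2(y+z^+-z^--\ell)$. This equals $-2(y-[\ell])$ when $z^\pm$ take their minimizing values.

**The circuit.** The constants $a_l\in[0,1]$ and $b_l\in[0,2]$, for $1\le l\le L$, are chosen in Lemma 3. The variables are, in order:

1. A position $t\in[0,1]$ and a switch $w\in[0,1]$.
2. A gate with input $2t-1$ and output $v$.
3. *Chain gates.* Put $x_{l,0}=(a_lt+2^{-n}b_l)/2$. For $0\le i<2n$ there are two gates, with inputs $2x_{l,i}$ and $2x_{l,i}-1$. Let $x_{l,i+1}\in[-1,1]$ denote the first output minus the second.
4. *Bit gates.* For $n<i\le2n$ there is a gate with input $M(x_{l,i}-\frac12+4v)$ and output $y_{l,i}$.
5. *Copies.* Each $y_{l,i}$ has $K$ copies $u\in[0,1]$, each with penalty $(u-y_{l,i})^2$.

There are $N=5+(K+15)Ln$ variables. Let $Q\ge0$ be the sum of all penalties, and define

$$P=\varepsilon t-Q+w\big(v-\tfrac12\big),\qquad\varepsilon=2^{-14n}.$$

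This polynomial is quadratic, and $\|P\|_1=O(N)$.

Given $t$, the equation $Q=0$ determines every remaining variable except $w$. Denote these exact values by $v(t)$, $x_{l,i}(t)$ and $y_{l,i}(t)$. Since $[2x]-[2x-1]=\operatorname{tri}(2x)$ on $[0,1]$,

$$x_{l,n+1}(t)=\operatorname{tri}(2^na_lt+b_l),\qquad x_{l,i+1}(t)=\operatorname{tri}(2x_{l,i}(t)).$$

**Lemma 2.** $P$ has exactly one critical point, and its value there is $\varepsilon+1/2$.

*Proof.* A maximizer exists and is critical. Now consider any critical point, and examine the copies, bit gates and chain gates in reverse order.

Each copy equals its $y_{l,i}$, so its penalty has zero gradient. Suppose all penalties after a given gate have zero derivative with respect to their inputs. Then criticality in the gate's own variables is the optimality condition for its convex penalty. By (G1) the gate is at its minimizer, and by (G2) its input derivative vanishes. By induction, this holds for all bit and chain gates.

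For the remaining gate, the auxiliary variables take their minimizing values, and criticality in $v$ gives $v=[2t-1+w/2]\ge[2t-1]$. By (G2),

$$\partial P/\partial t=\varepsilon+4(v-[2t-1])>0.$$

Hence $t=1$, then $v=1$, and then $w=1$. This gives $Q=0$ and determines all variables. ∎

### B.3 Separation Bound

**Lemma 3.** The constants $a_l,b_l$ can be chosen so that the following holds. If $t\in[0,1/2]$, $t'\in[0,1]$ and $|t-t'|\ge2^{2-n}$, then $\{y_{l,i}(t),y_{l,i}(t')\}=\{0,1\}$ for at least $(1/2-7/M)Ln$ pairs $(l,i)$.

*Proof.* Draw all $a_l,b_l$ independently and uniformly from their ranges. First fix $t\le1/2$ and $t'$ with $|t-t'|\ge2^{1-n}$.

*Comparison with independent orbits.* Modulo $2$, the variable $2^na_lt+b_l$ is uniform and independent of $a_l$. The difference $2^na_l(t'-t)$ is uniform on an interval of length at least $2$, so modulo $2$ its density is at most twice the uniform density. Hence $(x_{l,n+1}(t),x_{l,n+1}(t'))$ has density at most $2$ on $[0,1]^2$. At the cost of a factor $2^L$ in probability, we may treat these $2L$ numbers as independent and uniform.

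*Expectation.* Let $\ell,\ell'$ be the exact inputs of bit gate $(l,i)$ at $t,t'$, and put

$$\phi_{l,i}=\big[\max\{\min(\ell,-\ell'),\min(-\ell,\ell')\}-2\big].$$

If $\phi_{l,i}>0$, then one input exceeds $2$ and the other is below $-2$.

The map $x\mapsto\operatorname{tri}(2x)$ preserves the uniform law, and $v(t)=0$. So $\ell$ is uniform on $[-M/2,M/2]$, while $\ell'$ is independent of it and uniform on an interval of length $M$. With probability at least $1-6/M$ we have $|\ell'|\ge3$. Given this, $\ell$ has the opposite sign and $|\ell|\ge3$ with probability $1/2-3/M$. Thus $\mathbb E\phi_{l,i}\ge1/2-6/M$.

*Concentration.* Each orbit $x_{n+1},\dots,x_{2n}$ can be generated backwards. Its last term is uniform, and a fair coin chooses $x_i$ from $\{x_{i+1}/2,\,1-x_{i+1}/2\}$. This uses $2Ln$ independent variables in total.

Changing one of them changes the terms of one orbit by at most $1,\frac12,\frac14,\dots$. It therefore changes $\sum\phi_{l,i}$ by at most $2M$. McDiarmid's bounded differences inequality gives

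$$\Pr\Big(\sum\phi_{l,i}<(1/2-7/M)Ln\Big)\le\exp\Big(-\frac{2(Ln/M)^2}{2Ln\,(2M)^2}\Big)=e^{-6n}.$$

*Union bound.* At most $e^{5n}$ pairs $(t,t')$ consist of multiples of $8^{-n}$. Since $2^Le^{-n}<1$, some choice of constants works for all admissible grid pairs.

Given a pair as in the lemma, round both entries down to the grid. The rounded pair is admissible. The exact bit inputs are Lipschitz in the position with constant $M(4^n+8)\le8^n$, so rounding changes them by at most $1$. Every $(l,i)$ with $\phi_{l,i}>0$ at the rounded pair therefore has outputs $\{0,1\}$ at $t,t'$. ∎

### B.4 Proof of Theorem 1

Apply Lemma 1 to $P$. This proves part 1 and the reward bound. The number of states is $S=N+3\le(K+16)Ln$.

The point with $t=w=0$ and $Q=0$ has $P=0$. Move it a fraction $2^{-15n}$ of the way to the center of the cube, and call the result $\pi_0$. All its action probabilities are at least $2^{-15n-1}$. Since $P$ is $O(N)$-Lipschitz in the maximum norm, $|P(\pi_0)|\le\varepsilon$.

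**Part 2.** Uniqueness and the gap follow from Lemma 2.

Fix $\eta>0$. On the compact set $\{P\le\max P-\eta\}$, the continuous function $\max_{\theta'}\langle\nabla P(\theta),\theta'-\theta\rangle$ is at least some $g>0$. Because $P$ is quadratic, there is a fixed $h\in(0,1)$ such that moving a fraction $h$ toward a maximizing $\theta'$ raises $P$ monotonically, by at least $hg/2$.

Finitely many such moves reach $P>\max P-\eta$. They stay in the interior of the cube, so subdividing them meets any positive $\mathcal D_{KL}^{max}$ radius.

**Part 3.** We first reduce both trust regions to a single condition. For consecutive policies $\theta,\theta'$, let $F$ be the sum of $|\theta'_s-\theta_s|$ over those coordinates for which $\theta_s$ is within $2^{-n}$ of $\{0,1\}$. We claim that

$$F\le\tau S.\tag{2}$$

For $\bar{\mathcal D}_{TV}\le\tau$ this is immediate. For the KL trust region, suppose $\theta_s\le2^{-n}$. Binary entropy is at most $\log2$, so the divergence at $s$ is at least

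$$(n\theta'_s-1)\log2\ \ge\ (n|\theta'_s-\theta_s|-2)\log2.$$

The case $\theta_s\ge1-2^{-n}$ is symmetric. Summing gives $F\le S(2+\delta/\log2)/n$, which implies (2) for large $n$.

Every policy of the run has $P\ge-\varepsilon$. Such a policy falls into one of two cases.

*Case A: $v\le1/2$.* Then $P\le\varepsilon$ and $Q\le2\varepsilon$. By (G1), each gate output is within $e=\sqrt{2\varepsilon}$ of its clipped input, and each copy is within $e$ of its bit. The errors $E_i=|x_{l,i}-x_{l,i}(t)|$ satisfy $E_0=0$ and $E_{i+1}\le4E_i+2e$, so $E_i\le16^ne$. Each copy is therefore within $M(16^n+4)e+2e\le2^{-n}$ of $y_{l,i}(t)$.

*Case B: $v>1/2$.* Every bit input is at least $M(-1-\frac12+2)\ge1$, and $Q\le2\varepsilon+\frac12\le1$. By (G1) and Cauchy–Schwarz, the copies satisfy $\sum(1-u)\le2K\sqrt{Ln}$. Note that $y_{l,i}(1)=1$ for all $(l,i)$.

Put $\hat t=t$ in Case A and $\hat t=1$ in Case B. In both cases the copies are within total $\ell_1$-distance $o(n)$ of their exact values at $\hat t$.

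Now suppose $\theta$ is in Case A with $t\le1/2$, and its successor has $|\hat t'-t|\ge2^{2-n}$. Lemma 3 and (1) give

$$F\ge(1/2-7/M)KLn-o(n)>\tau S,$$

contradicting (2).

The policy $\pi_0$ is in Case A with $t\le2^{2-n}$. By induction, for every $j\le2^{n-4}$ the policy $\pi_j$ is in Case A with $t\le(j+1)2^{2-n}$. Hence $P(\pi_j)-P(\pi_0)\le2\varepsilon$. Part 3 follows with $c=1/(2(K+16)L)$. ∎

## Appendix C: The Exact Objective

### C.1 Proof of Theorem 2

**Rounds and digits.** Let $A=N+6$. Let $h\ge3$ be the least integer with $\beta=\gamma^h\le1/(2A)$. Time is divided into rounds of $h$ steps. The first transition of round $r$ pays a digit $D_r\in\{0,\dots,A-1\}$, and the other transitions pay zero. Thus

$$R_\pi=\sum_{r\ge0}\beta^rD_r.$$

Since $(A-1)\beta/(1-\beta)<1$, the return is strictly increasing in the lexicographic order of digit sequences.

**Instructions.** The process starts in mode *waiting*. It also has modes *active*, *positive*, *negative* and *neutral*. In each round it draws a uniform digit and executes it as one of the following $A$ instructions. In all unlisted cases the mode is unchanged.

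| Instruction | Effect |
|---|---|
| `skip` (digit $0$) | None. |
| `open` | Waiting becomes active with probability $1/2$. |
| `half` | Active becomes neutral with probability $1/2$. |
| `ask`$_i$, $1\le i\le N$ | If active, visit decision state $i$. The action of probability $\theta_i$ keeps the mode active. The other makes it neutral. |
| `plus`, `minus` | Active becomes positive or negative, respectively. |
| `stop` | Set $Z=1$ if positive and $Z=0$ if negative. Otherwise $Z$ is a fair bit. Execution ends. |

The digit following the first `stop` has the following law:

- If $Z=0$, it is $0$ or $2$ with probabilities $\frac14$ and $\frac34$.
- If $Z=1$, it is $1$ or $3$ with probabilities $\frac34$ and $\frac14$.

All later digits are independent and uniform.

**State count.** Use two further modes to store $Z$, and one for the final uniform digits. The first step of a round leads to a state (mode, digit). The second executes the instruction or enters a decision state. States (mode, clock) fill the rest of the round. A decision state is entered only in active mode and at a fixed clock value, so it needs no other memory. There are $O(A+h)$ states.

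**Part 1.** Call the digits up to and including the first `stop` the *program*. It is almost surely finite, and a program $\omega$ has probability $A^{-|\omega|}$ under every policy. Both laws of the next digit have mean $3/2$ and second moment $3$. So the first two moments of the return, conditional on any program, do not depend on the policy.

**Part 2.** After multiplying by a positive integer, write $P=\sum_{j=1}^m\pm\mu_j$, where the $\mu_j$ are monomials with coefficient one and may repeat.

Let $\omega$ consist of $r$ copies of `skip`, then one block for each $j$, then `stop`. Block $j$ consists of:

1. `open`;
2. $m+1-j$ copies of `half`;
3. one `ask`$_i$ for each factor $\theta_i$ of $\mu_j$, with multiplicity;
4. `plus` or `minus`, according to the sign of $\mu_j$.

Given $\omega$, the process becomes active in block $j$ with probability $2^{-j}$. It then reaches the last instruction of that block still active with probability $2^{-(m+1-j)}\mu_j(\theta)$. Hence

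$$\Pr(Z=1\mid\omega)=\tfrac12+2^{-m-2}P(\theta).$$

The digit after $\omega$ is therefore $0$ with conditional probability

$$\lambda(\theta)=\tfrac18-2^{-m-4}P(\theta).$$

Since $|P|\le m$, we have $\lambda(\theta)>1/16$.

Let $\alpha=A^{-|\omega|}$, and let $f$ be the probability that the program precedes $\omega$ lexicographically. Let $G$ be the distribution function of the return given that the digits begin with $\omega0$. None of $\alpha$, $f$ and $G$ depends on the policy. The function $G$ is continuous, because distinct digit sequences give distinct returns. So $G^{-1}(s)=\max\{b:G(b)\le s\}$ is strictly increasing on $(0,1)$.

The programs preceding $\omega$ give exactly the lowest mass $f$ of the return. The sequences beginning with $\omega0$ give the next mass $\alpha\lambda(\theta)$. For $p=1-f-\alpha u$ with $0<u<1/16$, it follows that

$$\mathrm{VaR}_p(\theta)=G^{-1}\big(u/\lambda(\theta)\big),$$

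$$(1-p)\,\mathrm{CVaR}_p(\theta)=\mathbb E\big[R_\pi\mathbf 1\{\text{program precedes }\omega\}\big]+\alpha\int_0^uG^{-1}\big(s/\lambda(\theta)\big)\,ds.$$

The expectation does not depend on the policy, by the proof of part 1. Both objectives are thus strictly increasing functions of $P(\theta)$.

Finally, $\omega$ and every program preceding it begin with $r$ zeros, so $f+\alpha\le A^{-r}$. For large $r$, all these values of $p$ exceed $p_0$. ∎

### C.2 Proof of Theorem 3

Put $m=4\lfloor1/(64\tau)\rfloor$, so that $1/(32\tau)\le m\le1/(16\tau)$. Let $g$ be a rational polynomial that maps $[0,1]$ into $[1/4,3/4]$ and uniformly approximates

$$g_0(x)=\tfrac14+\tfrac12\operatorname{tri}\big(m(2x-\tfrac12)\big).$$

By the Weierstrass theorem, such $g$ exist to any accuracy. For a large integer $\Lambda$, apply Theorem 2 to

$$P(\theta)=-(\theta_1-\tfrac34)^2-\Lambda\sum_{i=1}^{N-1}\big(\theta_{i+1}-g(\theta_i)\big)^2.$$

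Then $\mathcal B$ and $P$ have the same local maxima and the same monotone runs. Let $\pi_0$ have $\theta_1=1/4$ and $\theta_{i+1}=g(\theta_i)$.

**Part 1.** At a critical point of $P$, the condition in coordinate $N$ forces $\theta_N=g(\theta_{N-1})$. The last square then has zero gradient. Working backwards, all residuals vanish and $\theta_1=3/4$. Raising $\theta_1$ from $1/4$ to $3/4$ with zero residuals gives the required path.

**Part 2.** Assign each policy the position $t=2\theta_1-\frac12$. Along the run $P\ge-1/4$, so every residual is at most $1/(2\sqrt\Lambda)$ in absolute value. The function $g_0$ is $m$-Lipschitz. So if $g$ is accurate enough and $\Lambda$ is large enough, every policy of the run satisfies

$$\big|\theta_{i+1}-\tfrac14-\tfrac12\operatorname{tri}(m^it)\big|\le\tau/2\qquad(1\le i<N).$$

Consecutive positions $t,t'$ consequently satisfy

$$|t-t'|\le4\tau,\qquad|\operatorname{tri}(m^it)-\operatorname{tri}(m^it')|\le4\tau\quad(1\le i<N).\tag{3}$$

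Call $s\in[0,1/2]$ a *checkpoint* if the fractional part of $m^is$ lies in $[1/4,3/4]$ for all $1\le i<N$. Since $4$ divides $m$, this restricts each of the first $N$ base-$m$ digits of $s$ to half of its values, up to a null set. The checkpoints therefore have measure $2^{-N}$.

Suppose a checkpoint lies between $t$ and $t'$. We show by induction that $m^i|t-t'|\le4\tau$ for $0\le i<N$. The case $i=0$ is in (3).

If the claim holds for $i-1$, the interval between $m^it$ and $m^it'$ has length at most $4\tau m\le1/4$. It contains a point with fractional part in $[1/4,3/4]$, so it has no integer in its interior. Thus $\operatorname{tri}$ is an isometry on it, and (3) gives the claim for $i$.

One update therefore passes checkpoints of measure at most $4\tau m^{1-N}\le m^{-N}$. To come within $1/4$ of $\pi^*$, the run must move from $t=0$ to $t\ge1/2$ and pass all of them. This takes at least $(m/2)^N\ge(64\tau)^{-N}$ updates.

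**The KL trust region.** The digits `open`, `ask`$_i$ lead to decision state $i$ at time $h+2$ with probability $1/2$. So every policy has $d^\pi(i)\ge\kappa:=(1-\gamma)\gamma^{h+2}/(2A^2)$. By Pinsker's inequality, $\bar{\mathcal D}_{KL}\le\delta$ implies $\mathcal D^{max}_{TV}\le\sqrt{\delta/(2\kappa)}$. Apply part 2 with this radius. ∎

## Appendix D: Upper Bounds

**Proof of Proposition 1.** Let $\rho_0$ and $\rho^*$ be the normalized state–action occupancy measures of $\pi_0$ and of an optimal policy. Put $c_j=\nu(e^{j\delta}-1)$ and $\pi_j(a|s)\propto(\rho_0+c_j\rho^*)(s,a)$.

Occupancy measures form a convex set, so $\pi_j$ has occupancy $(\rho_0+c_j\rho^*)/(1+c_j)$. Its optimality gap is the initial gap divided by $1+c_j$. Since $\rho_0\ge\nu\rho^*$ and the normalizing sums are nondecreasing in $j$,

$$\frac{\pi_{j+1}(a|s)}{\pi_j(a|s)}\le\frac{\nu+c_{j+1}}{\nu+c_j}=e^\delta.$$

Hence $\mathcal D^{max}_{KL}\le\delta$. After the stated number of updates, $c_j\ge1/\eta$. ∎

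**Proof of Proposition 2.** Take a shortest subsequence that is a monotone run with the same endpoints, and let $T$ be its number of updates. Non-consecutive terms are more than $\tau$ apart, since otherwise the terms between them could be deleted.

For part 1, split the cube into $\lceil1/\tau\rceil^N$ cells of side at most $\tau$. Each cell contains at most two terms.

For part 2, consider the $m\ge(T+1)/2$ terms of even index. We may assume $m\ge2$. Any $m$ numbers in $[0,1]$ have pairwise distances summing to at most $m^2/4$. Averaging over states gives $\binom m2\tau<m^2/4$. Hence $T<2m<4\tau/(2\tau-1)$. ∎

**Proof of Proposition 3.** The first two moments of the return solve nonsingular linear systems (Sobel, 1982). So $\mathcal B_k$ is a rational function of $\theta$ and the problem data, with no poles on the cube.

Let $g(\theta)$ be the projection of $\nabla\mathcal B_k(\theta)$ onto the tangent cone of the cube. Its norm is lower semicontinuous and vanishes exactly at critical policies. The projected gradient flow from $\pi_0$ is an absolutely continuous curve in the cube with $\dot\theta=g(\theta)$ almost everywhere (Henry, 1973). Along it, $\dot{\mathcal B}_k=\|g\|^2$.

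For each value $b$ of $\mathcal B_k$, let $\chi(b)$ be the minimum of $\|g\|$ on that level set, attained at a point $\vartheta(b)$. We use two standard facts from semialgebraic geometry (van den Dries, 1998):

- The selection $\vartheta$ can be taken semialgebraic, jointly in $b$ and the data.
- In a semialgebraic family of curves, each domain splits into a uniformly bounded number of points and intervals, with the curve $C^1$ and coordinatewise monotone on each interval.

It follows that $\int\|\vartheta'(b)\|\,db\le C_S$, where $C_S$ depends only on $S$.

Differentiate $\mathcal B_k(\vartheta(b))=b$. Since $\vartheta'(b)$ lies in the tangent cone, we get $1\le\chi(b)\|\vartheta'(b)\|$. The length of the flow is therefore

$$\int\|g\|\,dt\le\int\frac{db}{\chi(b)}\le C_S.$$

So the flow converges, and $\liminf\|g\|=0$ along it. By lower semicontinuity, its limit is critical. Cutting the flow into arcs of length at most $\tau$ gives the run. ∎
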